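\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\ind{\mathbf{1}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\bb{\mathbf{b}}
\def\PoD{\mathrm{PoD}}

\begin{document}

\title{The Price of Decentralization in Edge Caching With Overhearing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When edge caches share a broadcast channel, a miss by one user lets every cache load the missed item. The best decision for one cache therefore depends on the private state of all the others. We study how much is lost when the caches do not share this state. Users are independent and their demand laws are known, but the laws may be heterogeneous, non-stationary, and correlated over time and across items. The benchmark is the best causal centralized controller, which may also push items. Under average capacity constraints, we prove that decentralized caches with a common clock, a common random seed and $2\%$ more memory incur at most $4.08$ times the optimal number of broadcasts, for any number of users and items. With $1+\delta$ times the memory, the worst-case factor is $(1+o(1))\ln(1/\delta)/\ln\ln(1/\delta)$ as $\delta\to0$, including the leading constant. With no extra memory it equals the number of users. With $\alpha$ times the memory, caches that can see who missed achieve a factor $1+O(\ln\alpha/\alpha)$ as $\alpha\to\infty$, which is optimal up to the logarithm. We also obtain constant factors, again with extra memory, when capacities must be respected at every instant.
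\end{abstract}

\begin{IEEEkeywords}
edge caching, overhearing, decentralized control, approximation guarantees
\end{IEEEkeywords}

\section{Introduction}
A cache in a personal device serves one user, whose interest in an item can vanish and return. Such a cache should drop an item while it is not wanted and recover it shortly before it is needed. Quan, Eryilmaz and Shroff~\cite{quan} showed that a wireless channel makes this possible, because the item can be overheard when it is sent to another user. Their caches are coupled through the channel, yet each one acts on its own user's history. In this paper, we ask how close such caches can come to the optimum of the whole system.

\subsection{Challenge: Caches That Depend on Each Other's Misses}
Two kinds of overhearing are distinguished in~\cite{quan}. Under \emph{time-driven} overhearing, broadcasts are external, and each cache solves a separate problem. Under the more realistic \emph{event-driven} overhearing, broadcasts are caused by misses. A cache that avoids a miss then deprives all other caches of an opportunity. The optimal policy solves a control problem whose state space is exponential in the number of users $M$.

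The guarantee in~\cite{quan} for event-driven overhearing concerns large populations. Suppose that each request for item $i$ is followed by an OFF period of length $s_i$ and then by an exponential wait of rate $\beta_i$. For identical users, a time-to-live (TTL) policy comes within $2\max_i\sqrt{(\beta_is_i+1)/M}$ of the optimal hit ratio. A related bound holds for heterogeneous users if each item is popular with many of them.

These bounds compare with an ideal cache that can load any item at any time. That comparison loses its force when broadcasts are scarce, for example for items that interest few users. An additive bound also leaves open whether a small miss ratio is close to the optimum or many times larger. To address these cases, one needs a lower bound that accounts for the cost of creating overhearing opportunities.

\subsection{Solution: Virtual Broadcast Schedules and Extra Memory}
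We show that the event-driven problem reduces to a time-driven one, up to universal constants. The caches agree in advance on a \emph{virtual} broadcast schedule. Each cache plans as if these broadcasts were real and reserves space for the items that it would load. Nothing is actually sent until a miss occurs, and that miss fills all pending reservations for the item.

Let $\PoD(\alpha)$ be the worst-case ratio between the misses of the best decentralized policy with $\alpha$ times the memory and the broadcasts of the best centralized policy. The worst case is over all systems of independent users with known demand laws, and capacity is measured on average, as in~\cite{quan}. We obtain the following results.
\begin{itemize}
\item We prove that virtual schedules give $\PoD(e/2)\le e$ and $\PoD(1.02)\le4.08$. These bounds do not depend on the population, the catalog, the capacities or the horizon. For slotted Markov demands, the policy is computable in polynomial time (see Section~\ref{sec:small}).
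\item We prove that $\PoD(1+\delta)\sim\ln(1/\delta)/\ln\ln(1/\delta)$ as $\delta\to0$, and that the ratio for $M$ users without extra memory is exactly $M$. The lower bounds cover all decentralized policies, including those that signal through deliberate misses (see Section~\ref{sec:small}).
\item We prove that $1+1/(8\alpha)\le\PoD(\alpha)\le1+O(\ln\alpha/\alpha)$ as $\alpha\to\infty$. The policy adapts to the observed broadcasts and their addressees (see Section~\ref{sec:large}).
\item We extend the constant-factor guarantee to real-time capacity constraints. For example, decentralized caches of size $2b+1$ are within a factor $7.15$ of centralized caches of size $b$ (see Section~\ref{sec:hard}).
\end{itemize}

\subsection{Related Works}
Besides~\cite{quan}, the closest model is that of Sun, Cui and Liu~\cite{sun}, in which independent Markov users with finite caches share a multicast link. They formulate joint pushing and caching as a Markov decision process with a convex load cost, and derive a decentralized policy by approximating the value function. With a linear cost, their model is covered by our slotted results. We know of no earlier guarantee for either model that is a constant factor independent of the number of users.

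For a single cache with free prefetching, the optimal causal policy ranks items by stochastic intensity~\cite{panigrahy,carrasco}. Prefetching from a fixed broadcast program is studied in~\cite{acharya}. In both settings, the loading opportunities do not depend on the policy. Competitive snoopy caching~\cite{karlin} treats processors on a common bus under worst-case sequences of reads and writes. Decentralized coded caching~\cite{maddah} shows that uncoordinated placement is order-optimal, for static placement and simultaneous requests.

Several of our tools are borrowed. Postponing a fetch until it is needed is a classical paging argument~\cite{sleator}, and our Lemma~\ref{lem:lazy} also generalizes the time-stamp count in the proof of~\cite[Theorem~4]{quan}. Rounding with a random shift is standard in inventory problems~\cite{levi}. Comparing an adaptive optimum with a program that constrains only expectations is the idea behind ex-ante relaxations~\cite{alaei} and correlation gaps~\cite{agrawal}. Our potential function is a multilinear extension~\cite{calinescu}. Section~\ref{sec:large} uses the rent-or-buy rule of~\cite{karlin} and the rectangle property of communication protocols~\cite{kushilevitz}. The main new step is Theorem~\ref{thm:dom}, which turns the dual prices of the time-driven problem into a lower bound for every centralized policy.

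\section{Model Description}
\label{sec:model}
We first describe the demands and the two classes of policies. We then define the price of decentralization and reduce its analysis to discrete time.

\subsection{Individual Demands}
There are $M$ users, each with one cache, and $N$ items of unit size. The horizon is $[0,T]$. User $m$ observes a filtration $(\F^m_t)$, which contains its own requests and possibly side information, such as a playlist. We assume that
\begin{enumerate}
\item the $\sigma$-algebras $\F^1_T,\dots,\F^M_T$ are independent;
\item requests arrive in $(0,T]$, almost surely at distinct times, and their expected total number $\Lambda$ is positive and finite;
\item the probability laws are known to the designer.
\end{enumerate}
The homogeneous and heterogeneous ON-OFF demands of~\cite{quan} are special cases.

\subsection{Centralized and Decentralized Policies}
Let $x_{m,i}(t)\in\{0,1\}$ be the right-continuous indicator that cache $m$ stores item $i$. Caches start empty. A request by $m$ for $i$ at time $t$ is a miss if $x_{m,i}(t-)=0$, in which case $i$ is broadcast instantly and without loss. A cache may evict at any time, but may load an item only when it is broadcast. All policies have a common clock and a common random seed, which is independent of the users.

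A \emph{centralized} policy controls all caches using the past observations of all users. It may also push items that nobody has missed. In a \emph{decentralized} policy there are no pushes, and cache $m$ uses only $\F^m_t$, the seed, and the \emph{log} of broadcasts so far. The log gives the time, the item and the addressee of each broadcast. Among our policies, only that of Section~\ref{sec:large} uses the addressees.

The \emph{cost} of a policy is its expected number of broadcasts. A decentralized policy of cost $L$ thus has hit ratio $1-L/\Lambda$. The \emph{occupancy} of cache $m$ is $T^{-1}\E\int_0^T\sum_ix_{m,i}(t)\,dt$.

\subsection{Price of Decentralization}
Let $\bb=(b_1,\dots,b_M)$ be positive capacities. Let $L^{\rm c}(\bb)$ and $L^{\rm d}(\bb)$ be the infimum costs of centralized and decentralized policies in which each cache $m$ has occupancy at most $b_m$. For $\alpha\ge1$, define
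\[
\PoD_M(\alpha)=\sup\frac{L^{\rm d}(\alpha\bb)}{L^{\rm c}(\bb)},
\qquad \PoD(\alpha)=\sup_M\PoD_M(\alpha),
\]
where the first supremum is over all systems with $M$ users and all $\bb$. Our lower bounds use centralized policies that never push, so all results also hold if pushing is forbidden.

If the requests and observations are stationary, upper bounds on $\PoD$ carry over to long-run averages. One applies them on a long horizon and repeats the resulting policy on consecutive blocks.

\subsection{Slotted Systems}
A \emph{slotted system} has slots $t=1,\dots,n$ and independent finite filtrations $(\G^m_t)_{0\le t\le n}$. Write $\G_t=\bigvee_m\G^m_t$. The request indicators $R_{m,i}(t)$ are $\G^m_t$-measurable, and a slot may contain several requests.

A \emph{plan} consists of $\G_t$-measurable bits $X_{m,i}(t)$ and $B_i(t)$, which indicate storage after slot $t$ and a broadcast in slot $t$. They satisfy $X_{m,i}(0)=0$ and
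\begin{equation}\label{eq:plan}
\max\{X_{m,i}(t),R_{m,i}(t)\}\le X_{m,i}(t-1)+B_i(t).
\end{equation}
The cost is $\E\sum_{i,t}B_i(t)$, and cache $m$ has occupancy $n^{-1}\E\sum_{i,t}X_{m,i}(t)$. Plans are the slotted counterpart of centralized policies.

In a decentralized slotted policy, $B_i(t)=1$ exactly when some user misses $i$ in slot $t$, and the log lists these users. Cache $m$ chooses its content after slot $t$ from $\G^m_t$, the seed and the log through slot $t$, subject to~\eqref{eq:plan}.

\begin{lemma}\label{lem:slot}
Suppose that, in every slotted system with $M$ users and for every plan with cost $L$ and occupancies $r_m$, some decentralized policy has cost at most $\kappa L$ and occupancies at most $\alpha r_m$. Then $\PoD_M(\alpha)\le\kappa$.
\end{lemma}
The proof is in Appendix~\ref{app:slot}.

\section{Decentralized Caching With Little Extra Memory}
\label{sec:small}
In this section, we convert a plan into a time-driven schedule, and the schedule into a decentralized policy. Both steps treat one item at a time, so we omit the index $i$.

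\subsection{Time-Driven Schedules}
A \emph{schedule} consists of three families of bits. The \emph{ticks} $S(t)$ depend only on the seed. The \emph{reservations} $Y_m(t)$ and \emph{private fetches} $U_m(t)$ depend only on the seed and $\G^m_t$. We require $Y_m(0)=0$ and
\begin{equation}\label{eq:sched}
\max\{Y_m(t),R_m(t)\}\le Y_m(t-1)+S(t)+U_m(t).
\end{equation}
The cost is $\E\sum_t\big(S(t)+\sum_mU_m(t)\big)$. Given the seed, the users do not interact, as in time-driven overhearing.

\smallskip\noindent
\textbf{Reservation policy:} Each cache computes its reservations. It stores the item whenever the item is broadcast and reserved, and evicts it when the reservation ends. That is,
\[
X_m(t)=\min\{Y_m(t),X_m(t-1)+B(t)\},
\]
where $B(t)$ indicates an actual miss. Ticks and private fetches are never transmitted.

\begin{lemma}\label{lem:lazy}
The reservation policy is decentralized, satisfies $X_m\le Y_m$, and costs no more than its schedule.
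\end{lemma}

A \emph{fractional schedule} consists of constants $z(t)\ge0$ and $\G^m_t$-measurable variables $y_m(t)\in[0,1]$ and $u_m(t)\ge0$, such that $y_m(0)=0$ and
\begin{equation}\label{eq:frac}
\max\{y_m(t),R_m(t)\}\le y_m(t-1)+z(t)+u_m(t).
\end{equation}
Its cost is $\sum_t\big(z(t)+\sum_m\E u_m(t)\big)$.

\begin{lemma}\label{lem:round}
For every fractional schedule, there is a schedule of no greater cost with $\P[Y_m(t)=1\mid\G_n]=y_m(t)$ for all $m$ and $t$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:round}.

\subsection{Every Plan Has a Time-Driven Substitute}
For an integer $k\ge2$, define
\[
\gamma_k=\P[\mathrm{Poisson}(1)\le k-1]=e^{-1}\sum_{j=0}^{k-1}\frac1{j!}\ \ge\ 1-\frac1{k!}.
\]

\begin{theorem}\label{thm:dom}
Let $(X,B)$ be a plan of cost $L$ for one item in a slotted system, and let $k\ge2$. There is a fractional schedule of cost at most $kL/\gamma_k$ such that
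\begin{equation}\label{eq:dom}
y_m(t)\le\frac1{\gamma_k}\,\E[X_m(t)\mid\G^m_t]\qquad\text{for all $m$ and $t$}.
\end{equation}
For $k=M$, the statement holds with $\gamma_k$ replaced by $1$.
\end{theorem}

The proof is in Appendix~\ref{app:dom}, and its idea is as follows. In the dual of the time-driven problem, each user bids at most $1$ for a broadcast, and the expected bids in each slot sum to at most $1$. A controller gains by broadcasting when many bids happen to be high together. Since the users are independent, at most a fraction $1-\gamma_k$ of the dual value is associated with coincidences of more than $k$ users. A potential function makes this precise for adaptively chosen broadcast times.

\subsection{The Sharp Tradeoff Between Memory and Misses}
Taking expectations in~\eqref{eq:dom}, summing over items and applying Lemmas~\ref{lem:slot}--\ref{lem:round} gives our first guarantee.

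\begin{theorem}\label{thm:upper}
For every integer $k\ge2$, we have $\PoD(1/\gamma_k)\le k/\gamma_k$. Moreover, $\PoD_M(1)\le M$.
\end{theorem}

The first values, rounded up, are the following.
\begin{center}
\begin{tabular}{l|cccc}
$k$ & 2 & 3 & 4 & 5\\\hline
memory factor $1/\gamma_k$ & 1.36 & 1.09 & 1.02 & 1.004\\
miss factor $k/\gamma_k$ & 2.72 & 3.27 & 4.08 & 5.02
\end{tabular}
\end{center}

Reservations ignore everything that the log reveals about other users. The next theorem shows that, for small memory margins, this information cannot improve even the leading constant of the worst-case ratio.

\begin{theorem}\label{thm:tight}
We have $\PoD_M(1)=M$ for every $M$. As $\delta\downarrow0$,
\[
\PoD(1+\delta)=(1+o(1))\,\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:tight}. In the extremal system, the controller waits until all users pause together. It then frees $M$ copies of the item and later restores them with one broadcast. Decentralized caches cannot detect this coincidence without paying for it. Because the coincidence is rare, a small memory margin removes the advantage.

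\subsection{Discussion on Implementation}
The centralized optimum need not be computed. It suffices to find the cheapest schedules whose reservations meet the average capacity constraints.

Suppose that each user observes a slotted Markov chain with at most $D$ states, and that the current state determines its requests. This search is then a linear program with $O(NMDn^3)$ variables. For each item, let $f_i(s,s')$ be the probability that $s<s'$ are consecutive ticks, with $0$ and $n+1$ as endpoints. These variables form a unit flow from $0$ to $n+1$. Between the two ticks, user $m$ faces a Markov decision process whose state is the chain state together with the reservation bit. A tick makes the previous bit irrelevant. We therefore introduce the usual state-action frequencies for each $(m,i,s,s')$, with initial mass $f_i(s,s')$ times the law of the chain at time $s$. For $s=0$, the reservation starts empty.

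Costs and occupancies are linear in these variables. Every family of schedules gives a feasible point, because ticks are independent of the chains. Conversely, sampling a path from each flow and normalizing the frequencies gives schedules with the same cost and occupancies.

\section{Decentralized Caching With Ample Extra Memory}
\label{sec:large}
We next show that a constant multiple of the memory brings the ratio arbitrarily close to one.

\begin{theorem}\label{thm:large}
For every $\alpha\ge1$, we have $\PoD_2(\alpha)\ge1+1/(8\alpha)$. For every $\alpha\ge11$,
\[
\PoD(\alpha)\le\frac{\alpha}{\alpha-1-4\ln\alpha}.
\]
\end{theorem}

Thus $O(\varepsilon^{-1}\ln\varepsilon^{-1})$ times the memory suffices for a ratio $1+\varepsilon$, for any number of users, and $\Omega(\varepsilon^{-1})$ times can be necessary.

The policy again treats items separately. Cache $m$ is charged a rent $c_m>0$ per item and slot. Let $\nu_m(t)$ be the first slot after $t$ in which $m$ requests the item, or $\infty$ if there is none. For a deadline $d\ge t$, define
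\begin{equation}\label{eq:Delta}
\Delta^d_m(t)=\max_{t\le\rho\le d}\E\big[\ind\{\nu_m(t)\le\rho\}-c_m(\rho-t)\mid\G^m_t\big],
\end{equation}
where $\rho$ ranges over stopping times of user $m$. This is the net value of waiting for the next request. For $g\le d$, let
\[
\tau_m(g,d)=\min\{t\ge g:\ \Delta^d_m(t)=0\ \text{ or }\ c_m(t-g)\ge1\}\ \le d.
\]

\noindent
\textbf{Deadline policy with budget $K>0$:} After a broadcast in slot $g$, every cache computes the largest $d\in\{g,\dots,n\}$ such that
\begin{equation}\label{eq:budget}
\sum_m\E\big[c_m(\tau_m(g,d)-g)\mid\text{the item's log through slot $g$}\big]\le2K.
\end{equation}
Until the next broadcast of the item, cache $m$ stores it after slot $t$ if and only if $t<\tau_m(g,d)$.

\smallskip
All caches compute the same deadline, and $d=g$ always satisfies~\eqref{eq:budget}. In Appendix~\ref{app:large}, we show that all but a fraction $e^{-K}$ of the misses can be charged to the broadcasts or the rent of any plan. A suitable random choice of rents then meets the capacity constraints. We make no claim about the computational efficiency of this policy.

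\section{Generalization to Real-Time Capacity Constraints}
\label{sec:hard}
A physical cache must respect its capacity at every instant. Let $L^{\rm c}_{\rm rt}(\bb)$ and $L^{\rm d}_{\rm rt}(\bb)$ be the infimum costs when cache $m$ never stores more than $b_m$ items. Theorem~\ref{thm:dom} remains useful here because~\eqref{eq:dom} holds for each history of each user.

\begin{theorem}\label{thm:hard}
Consider any system of Section~\ref{sec:model}, and let $k\ge2$.

\noindent(1) For every $\alpha>1/\gamma_k$,
\[
L^{\rm d}_{\rm rt}(\alpha\bb+\mathbf 1)\le\frac{k\alpha}{\alpha\gamma_k-1}\,L^{\rm c}_{\rm rt}(\bb).
\]
(2) For all integers $C_m\ge b_m/\gamma_k$,
\[
L^{\rm d}_{\rm rt}(\mathbf C+\mathbf 1)\le\frac{k}{\gamma_k}\,L^{\rm c}_{\rm rt}(\bb)
+\Lambda\max_m\exp\Big(-\frac{(C_m-b_m/\gamma_k)^2}{2C_m}\Big).
\]
In slotted systems, the additional unit of capacity is not needed.
\end{theorem}

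The proof is in Appendix~\ref{app:hard}. Part~(1) is purely multiplicative and gives $7.15$ for $\alpha=2$ and $k=3$. Part~(2) recovers the miss factor of Theorem~\ref{thm:upper}. For any fixed memory factor above $1/\gamma_k$, the additional miss ratio is exponentially small in the smallest cache size. Neither part assumes that a user's demands for different items are independent. Both parts are existence results, since the linear program of Section~\ref{sec:small} handles only average capacities.

\section{Conclusion}
For independent users with known demand laws, a little memory replaces central control up to a constant factor in misses, and a constant multiple of the memory replaces it almost entirely. The first statement follows from a reduction of event-driven to time-driven overhearing, which is asymptotically sharp under average capacity constraints.

Our lower bounds are worst-case statements, and ON-OFF demands may allow smaller ratios. We leave open the logarithmic gap in Theorem~\ref{thm:large}, the sharp tradeoff for real-time capacities, and the case of correlated users.

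\appendices

\section{Proof of Lemma~\ref{lem:slot}}
\label{app:slot}
Take a centralized policy with finite cost $L$ and occupancies at most $b_m$. Cut $(0,T]$ into $n$ equal slots. All $o(1)$ terms refer to $n\to\infty$.

\textbf{Step 1: From the policy to plans.}
Let $R_{m,i}(t)$ and $B_i(t)$ indicate at least one request and at least one broadcast in slot $t$, and let $X_{m,i}(t)=x_{m,i}(tT/n)$. Then~\eqref{eq:plan} holds, and the cost is at most $L$. Each $x_{m,i}$ has finitely many jumps. By bounded convergence, the slotted occupancies are therefore at most $b_m+o(1)$.

Any event in a join of $\sigma$-algebras can be approximated in probability by finite unions of intersections of events from these $\sigma$-algebras. Hence we can choose finite filtrations $\G^m_t\subseteq\F^m_{tT/n}$ containing the request indicators, a finite-valued function of the seed, and arrays $\tilde X(t)$ adapted to them, such that $\P[\tilde X\ne X]\le n^{-2}$. We let each array $\tilde X(t)$ take only values that $X(t)$ takes.

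With the smallest broadcast bits allowed by~\eqref{eq:plan}, $\tilde X$ costs at most $L+N/n$. Each value of the finite seed defines a plan. Applying the hypothesis to each plan and mixing gives a decentralized slotted policy with cost at most $\kappa L+o(1)$ and occupancies at most $\alpha b_m+o(1)$.

\textbf{Step 2: Back to continuous time.}
During a slot, each cache keeps its content and also stores the first item broadcast in that slot. At the end of the slot, it discards whatever the slotted policy does not keep. If its observations are impossible in the slotted system, it discards everything.

Let $A_n$ be the event that no slot contains two requests. Then $\P[A_n]\to1$, and on $A_n$ the misses and the log are those of the slotted policy. The complement of $A_n$ contributes $o(1)$ to the cost, since the number of requests is integrable. It also contributes $o(1)$ to each occupancy. The temporarily stored items add at most $\Lambda/n$ to each occupancy.

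Finally, since $b_m>0$, switching with probability $o(1)$ to the policy that stores nothing reduces the occupancies to at most $\alpha b_m$. Thus $L^{\rm d}(\alpha\bb)\le\kappa L$.\hfill$\square$

\section{Proofs of Lemmas~\ref{lem:lazy} and~\ref{lem:round}}
\label{app:round}
\begin{proof}[Proof of Lemma~\ref{lem:lazy}]
Only the cost needs proof. Call slot $t$ \emph{marked} if $S(t)=1$ or some $U_m(t)=1$. We have $X_m=Y_m$ for all $m$ at time $0$ and after every broadcast. If this equality holds after slot $t-1$ and slot $t$ is unmarked, then~\eqref{eq:sched} shows that no miss occurs in slot $t$ and that the equality persists.

Let $g_1<g_2<\cdots$ be the broadcast slots and $g_0=0$. Each interval $(g_{j-1},g_j]$ must then contain a marked slot. So there are at most as many broadcasts as marked slots.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Draw $\xi$ uniformly from $[0,1)$ using the seed. Let $A(t)$ be the fractional part of $\xi+\sum_{s\le t}z(s)$, and set
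\begin{align*}
S(t)&=\ind\{A(t)<z(t)\},\qquad Y_m(t)=\ind\{A(t)<y_m(t)\},\\
U_m(t)&=\ind\big\{y_m(t-1)+z(t)\le A(t)<\max\{y_m(t),R_m(t)\}\big\}.
\end{align*}
The variable $A(t)$ is uniform and independent of $\G_n$. This gives the stated marginals of $Y_m$, as well as $\E S(t)\le z(t)$ and, by~\eqref{eq:frac}, $\E U_m(t)\le\E u_m(t)$.

To check~\eqref{eq:sched}, suppose that its left side is $1$ and that $S(t)=U_m(t)=0$. Then $A(t)<\max\{y_m(t),R_m(t)\}$, and so $z(t)\le A(t)<y_m(t-1)+z(t)$. Hence $A(t-1)=A(t)-z(t)<y_m(t-1)$, which means that $Y_m(t-1)=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dom}}
\label{app:dom}
We use the following result of Hoeffding~\cite{hoeffding}. If $Z$ is a sum of $\ell$ independent Bernoulli variables with $\E Z=\mu$, and $c$ is an integer with $\mu\le c\le\ell$, then $\P[Z\le c]\ge\P[\mathrm{Binomial}(\ell,\mu/\ell)\le c]$. Adding variables that are identically zero and letting $\ell\to\infty$ gives
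\begin{equation}\label{eq:hoeff}
\P[Z\le k-1]\ge\gamma_k\qquad\text{whenever }\E Z\le1\text{ and }k\ge2.
\end{equation}
Write $\gamma=\gamma_k$, or $\gamma=1$ when proving the last assertion of the theorem.

\textbf{Step 1: Duality.}
Minimize the cost over $z,y,u\ge0$ subject to~\eqref{eq:frac} and $y_m(t)\le\gamma^{-1}\E[X_m(t)\mid\G^m_t]$. The bound $y\le1$ can be omitted, because truncating $y$ at $1$ preserves the constraints. This is a finite linear program, and $z=y=0$, $u=R$ is feasible.

Attach multipliers $p_m(t)$ and $q_m(t)$ to the two inequalities in~\eqref{eq:frac}, those for $y_m(t)$ and $R_m(t)$ respectively. Attach $\theta_m(t)$ to the upper bound on $y_m(t)$. All three are nonnegative and $\G^m_t$-measurable. Put
\[
w_m(t)=p_m(t)+q_m(t),\qquad \bar w_m(t)=\E[w_m(t+1)\mid\G^m_t],\qquad \bar w_m(n)=0.
\]
The variables $u$, $z$ and $y$ give the dual constraints
\begin{equation}\label{eq:dual}
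w_m(t)\le1,\qquad\sum_m\E w_m(t)\le1,\qquad \bar w_m(t)\le p_m(t)+\theta_m(t)\qquad(1\le t\le n).
\end{equation}
The dual objective is $V-\Theta/\gamma$, where
\[
V=\E\sum_{m,t}q_m(t)R_m(t),\qquad\Theta=\E\sum_{m,t}\theta_m(t)X_m(t).
\]
By strong duality, it suffices to prove that every dual solution satisfies
\begin{equation}\label{eq:goal}
\gamma V\le kL+\Theta.
\end{equation}

\textbf{Step 2: Normalization.}
Where $R_m(t)=0$, add $q_m(t)$ to $p_m(t)$ and set $q_m(t)=0$. Next, for $t=n,\dots,1$ in this order, replace $p_m(t)$ by $\min\{p_m(t),\bar w_m(t)\}$ and update $w$ and $\bar w$. Both operations preserve~\eqref{eq:dual}, $V$ and $\Theta$.

Now $p_m(n)=0$. Set $p_m(0)=0$ and $a_m(t)=\bar w_m(t)-p_m(t)$ for $0\le t<n$. Then $a_m(t)\ge0$, and $a_m(t)\le\theta_m(t)$ for $t\ge1$. Since $q_m=q_mR_m$ and $X_m(0)=0$, we have
\begin{equation}\label{eq:a}
\sum_{t=0}^{n-1}\sum_m\E a_m(t)=V,\qquad
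\sum_{t=0}^{n-1}\sum_m\E[X_m(t)a_m(t)]\le\Theta.
\end{equation}

\textbf{Step 3: The potential.}
For $v\in[0,1]^M$, let $\zeta_1,\dots,\zeta_M$ be independent Bernoulli variables with means $v_1,\dots,v_M$. Define
\[
f(v)=\E\min\Big\{k,\sum_m\zeta_m\Big\},\qquad\text{so that}\qquad
\partial_mf(v)=\P\Big[\sum_{j\ne m}\zeta_j\le k-1\Big].
\]
The function $f$ is multilinear and nondecreasing, with values in $[0,k]$. Each derivative $\partial_mf$ is multilinear and nonincreasing, lies in $[0,1]$, and does not depend on $v_m$.

Let $O_m(t)=1-X_m(t)$. With products of vectors taken coordinatewise, define
\[
\Phi_t=f\big(O(t)\,p(t)\big),\qquad\Psi_t=f\big(O(t-1)\,w(t)\big).
\]
Then $\Phi_0=\Phi_n=0$. We claim that
\begin{equation}\label{eq:drop}
\Psi_t-\Phi_t\le kB(t).
\end{equation}
This is clear if $B(t)=1$. If $B(t)=0$ and $O_m(t-1)=1$, then~\eqref{eq:plan} forces $O_m(t)=1$ and $R_m(t)=0$, so $w_m(t)=p_m(t)$. Monotonicity of $f$ then gives $\Psi_t\le\Phi_t$.

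Given $\G_t$, the variables $w_m(t+1)$ are independent with means $\bar w_m(t)$. By multilinearity, $\E[\Psi_{t+1}\mid\G_t]=f(O(t)\bar w(t))$. The segment from $O(t)p(t)$ to $O(t)\bar w(t)$ lies coordinatewise below $\bar w(t)$. Integrating the gradient of $f$ along it gives
\begin{equation}\label{eq:drift}
\E[\Psi_{t+1}\mid\G_t]-\Phi_t\ge\sum_mO_m(t)a_m(t)h_m(t),
\qquad h_m(t)=\partial_mf(\bar w(t)).
\end{equation}
Take expectations in~\eqref{eq:drift} and sum over $0\le t<n$. By~\eqref{eq:drop}, the left side sums to at most $kL$. Using $h_m\le1$ and the second part of~\eqref{eq:a} for the terms with $X_m(t)=1$, we obtain
\begin{equation}\label{eq:sum}
\sum_{t=0}^{n-1}\sum_m\E[a_m(t)h_m(t)]\le kL+\Theta.
\end{equation}

\textbf{Step 4: Independence.}
The variable $a_m(t)$ depends only on user $m$, while $h_m(t)$ depends only on the other users. By independence and multilinearity,
\[
\E[a_m(t)h_m(t)]=\E a_m(t)\cdot\partial_mf\big(\E w(t+1)\big).
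\]
The coordinates of $\E w(t+1)$ sum to at most $1$, so the last factor is at least $\gamma_k$ by~\eqref{eq:hoeff}. If $k=M$, it equals $1$. Now~\eqref{eq:a} and~\eqref{eq:sum} give~\eqref{eq:goal}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:tight}}
\label{app:tight}
Let $k$ be the least integer with $k!\ge1+1/\delta$. Then $1/\gamma_k\le1+\delta$ and $k\sim\ln(1/\delta)/\ln\ln(1/\delta)$. Both upper bounds therefore follow from Theorem~\ref{thm:upper}.

For the lower bounds, we prove that for all $M\ge1$, $p\in(0,1)$ and $\delta\ge0$,
\begin{equation}\label{eq:lower}
\PoD_M(1+\delta)\ge\frac{M(1-\delta p^{-M})}{1+Mp}.
\end{equation}
Taking $\delta=0$ and $p\to0$ gives $\PoD_M(1)\ge M$. For small $\delta>0$, take the largest $M$ with $M(M\ln M)^M\le1/\delta$, and let $p=1/(M\ln M)$. Then $M\sim\ln(1/\delta)/\ln\ln(1/\delta)$, and the right side of~\eqref{eq:lower} is $(1-o(1))M$.

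\textbf{Step 1: The system.}
There is one item. Fix integers $J\ge1$ and $Q\ge3$. The horizon consists of the rounds $(r-1,r]$, $1\le r\le J$. In round $r$, user $m$ has the candidate times
\[
r-1+\frac{j-(m-1)/M}{Q},\qquad 1\le j\le Q.
\]
Independently for each user and round, the user is \emph{idle} with probability $p$. An idle user requests the item only at the last candidate time of the round. Otherwise, it requests the item at all of them. Users have no side information.

\textbf{Step 2: A centralized policy.}
Load the item into every cache at every miss. Evict all copies at time $r-1+1/Q$ if round $r$ has had no request so far. This happens exactly when all users are idle, and the next request then comes after time $r-1/Q$. The cost is at most $1+Jp^M$, and each occupancy is at most
\[
b=1-p^M(1-2/Q).
\]

\textbf{Step 3: Decentralized policies.}
Consider a decentralized policy with cost $L'$ and occupancies at most $(1+\delta)b$. Let $W$ be the total time, summed over caches, during which the item is absent. Then
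\begin{equation}\label{eq:W1}
\E W\ge MJ\big(p^M(1-2/Q)-\delta\big).
\end{equation}
Instants that precede a broadcast or the end of the horizon by at most $1/Q$ contribute at most $M(L'+1)/Q$ to $\E W$.

Consider any other instant $t$ at which cache $m$ lacks the item. The next candidate time of $m$ lies in $(t,t+1/Q]$. This interval contains no broadcast, so the candidate is not a request. It therefore belongs to a round $r$ in which $m$ is idle. The last candidate of that round is a request, so a broadcast occurs in $(t+1/Q,r]$, which lies within round $r$. For each cache, the instants associated in this way with round $r$ have measure at most $1$.

Let $I_r$ be the number of idle users in round $r$, and let $A_r$ be the event that the round contains a broadcast. We have shown that
\begin{equation}\label{eq:W2}
\E W\le\frac{M(L'+1)}Q+\sum_r\E[I_r\ind_{A_r}].
\end{equation}

Condition on the seed and on all earlier rounds. Let $E_m$ be the event that user $m$ would miss in round $r$ if it heard no broadcast for another user in that round. This event depends only on whether $m$ is idle, and $A_r=\bigcup_mE_m$. Hence
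\[
\P[m\text{ is idle},A_r]\le p\,\P\Big[\bigcup_{j\ne m}E_j\Big]+\P\Big[E_m\setminus\bigcup_{j\ne m}E_j\Big].
\]
The events in the last term are disjoint subsets of $A_r$. Summing over $m$ and removing the conditioning gives $\E[I_r\ind_{A_r}]\le(1+Mp)\P[A_r]$.

Since $\sum_r\P[A_r]\le L'$, inequalities~\eqref{eq:W1} and~\eqref{eq:W2} yield
\[
L'\ge\frac{MJ\big(p^M(1-2/Q)-\delta\big)-M/Q}{1+Mp+M/Q}.
\]
Divide by $1+Jp^M$, let $J\to\infty$, and then let $Q\to\infty$. This proves~\eqref{eq:lower}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:large}}
\label{app:large}
We first compare the deadline policy with an arbitrary plan.

\begin{lemma}\label{lem:cycle}
For one item, let a plan $(X,B)$ have cost $L$ and expected rent $\Theta=\E\sum_{m,t}c_mX_m(t)$. The cost $L'$ and expected rent $\Theta'$ of the deadline policy satisfy
\[
\Theta'\le2KL',\qquad(1-e^{-K})L'\le L+2\Theta.
\]
\end{lemma}

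\begin{proof}
Each broadcast of the policy starts a \emph{cycle}, which lasts until its next broadcast or the end of the horizon. The expected number of cycles is $L'$, so the first inequality follows from~\eqref{eq:budget}.

For the second, we need two standard facts about~\eqref{eq:Delta}. Both follow by backward induction from $\Delta^d_m(d)=0$ and
\[
\Delta^d_m(t)=\Big(\E\big[R_m(t+1)+(1-R_m(t+1))\Delta^d_m(t+1)\mid\G^m_t\big]-c_m\Big)^+.
\]
They also hold when $t$ is a stopping time.
\begin{enumerate}
\item[(a)] By independence, stopping times of $(\G_t)$ do not improve the value. Thus, where $\Delta^d_m(t)=0$, every such time $\rho\in[t,d]$ satisfies $\P[\nu_m(t)\le\rho\mid\G_t]\le\E[c_m(\rho-t)\mid\G_t]$.
\item[(b)] An optimal time $\rho^*(t)$ is the earlier of $\nu_m(t)$ and the first zero of $\Delta^d_m$ from $t$ onward. As the value is nonnegative, $\E[c_m(\rho^*(t)-t)\mid\G_t]\le\P[\nu_m(t)\le d\mid\G_t]$.
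\end{enumerate}

\textbf{Step 1: Rent and survival.}
Define the survival value
\[
v^d_m(t)=\max_{t\le\sigma\le d}\E\big[\ind\{\nu_m(\sigma)>d\}-c_m(\sigma-t)\mid\G^m_t\big]\in[0,1],
\]
where $\sigma$ ranges over stopping times of user $m$. We claim that for all $g\le d$,
\begin{equation}\label{eq:rent}
\E[c_m(\tau_m(g,d)-g)\mid\G_g]\le2\big(1-v^d_m(g)\big).
\end{equation}
Let $\sigma$ attain $v^d_m(g)$, and write $\tau=\tau_m(g,d)$. Since $\Delta^d_m$ has no zero in $[g,\tau)$,
\[
\tau-g\le(\sigma-g)+(\rho^*(\sigma)-\sigma)+(\tau-\nu_m(\sigma))^+.
\]
We have $\nu_m(\sigma)\ge g+1$ and $c_m(\tau-1-g)<1$. Hence $c_m(\tau-\nu_m(\sigma))^+\le\ind\{\nu_m(\sigma)\le d\}$. Together with (b), this bounds the left side of~\eqref{eq:rent} by
\[
\E[c_m(\sigma-g)\mid\G_g]+2\,\P[\nu_m(\sigma)\le d\mid\G_g]\le2\big(1-v^d_m(g)\big).
\]

\textbf{Step 2: One cycle.}
Fix a possible value of the item's log that ends with a broadcast in slot $g$. Until Step~5, all probabilities are conditional on this value, so the deadline $d$ is a constant.

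The policy is deterministic, and whether user $m$ misses depends only on its own history and the earlier log. The conditioning event therefore has the form $\bigcap_mH_m$ with $H_m\in\G^m_g$. In particular, the users remain independent.

Let $g'$ be the slot of the policy's next broadcast, or $n+1$ if there is none. Define the plan's rent during the cycle by
\[
\Gamma_m=c_m\sum_{g\le t<g'}X_m(t),\qquad\Gamma=\sum_m\Gamma_m.
\]
Let $A$ be the event that $g'\le n$ and the plan has no broadcast in $(g,g']$. We will show that
\begin{equation}\label{eq:cycle}
\P[A]\le e^{-K}+2\,\E\Gamma.
\end{equation}

\textbf{Step 3: Misses up to the deadline.}
Let $A_m$ be the event that $A$ occurs, $g'\le d$, and user $m$ misses in slot $g'$ under the policy. Write $\tau_m=\tau_m(g,d)$. On $A_m$ we have $\tau_m<g'$, and~\eqref{eq:plan} gives $X_m(t)=1$ for $g\le t<g'$.

Let $F=\{c_m(\tau_m-g)\ge1\}$, an event that is known at time $\tau_m$. On $A_m\cap F$ we have $\Gamma_m\ge1$. On $F^c$ we have $\Delta^d_m(\tau_m)=0$, and we apply (a) with
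\[
\rho=\min\{t\ge\tau_m:\ X_m(t)=0\text{ or }t\ge g'\text{ or }t=d\}.
\]
We always have $c_m(\rho-\tau_m)\le\Gamma_m$, and on $A_m$ we have $\nu_m(\tau_m)\le g'=\rho$. So $\P[A_m\cap F^c]\le\E[\Gamma_m\ind_{F^c}]$. Adding the two cases and summing over $m$ gives
\[
\P[A,\ g'\le d]\le\E\Gamma.
\]

\textbf{Step 4: Misses after the deadline.}
These require $d<n$. For $g\le t\le d+1$, put
\[
v_m(t)=v^{d+1}_m(t),\qquad s_m(t)=\P[\nu_m(t)>d+1\mid\G^m_t]\le v_m(t).
\]
The deadline $d+1$ violates~\eqref{eq:budget}. By~\eqref{eq:rent}, $\sum_m\E[1-v_m(g)]>K$, and conditional independence gives
\begin{equation}\label{eq:prod}
\E\prod_mv_m(g)=\prod_m\E v_m(g)\le e^{-K}.
\end{equation}

Let $\phi_m(t)$ be $v_m(t)$ if $X_m(t)=1$ and $s_m(t)$ otherwise. Define
\[
W_t=\ind\{\text{the plan has no broadcast in }(g,t]\}\prod_m\phi_m(t).
\]
For $t\le d$, let $\hat\phi_m$ be $v_m(t+1)$ if $X_m(t)=1$ and $(1-R_m(t+1))s_m(t+1)$ otherwise. If $B(t+1)=0$, then~\eqref{eq:plan} implies $\phi_m(t+1)\le\hat\phi_m$.

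Given $\G_t$, the variables $\hat\phi_m\in[0,1]$ are independent. Their means are at most $\phi_m(t)+c_mX_m(t)$, because $v_m(t)\ge\E[v_m(t+1)\mid\G_t]-c_m$ and $s_m(t)=\E[(1-R_m(t+1))s_m(t+1)\mid\G_t]$. A product on $[0,1]^M$ is nondecreasing and $1$-Lipschitz in each coordinate. Hence
\[
\E[W_{t+1}\mid\G_t]\le W_t+\sum_mc_mX_m(t).
\]
Stop at $\min\{g',d+1\}$. The stopped value of $W$ is nonnegative, and it equals $1$ on $A\cap\{g'>d\}$. Since $W_g\le\prod_mv_m(g)$, optional stopping and~\eqref{eq:prod} give
\[
\P[A,\ g'>d]\le e^{-K}+\E\Gamma.
\]
This proves~\eqref{eq:cycle}.

\textbf{Step 5: Summation.}
The policy first broadcasts at the first request, and the plan must have broadcast by then. Every later broadcast of the policy ends a cycle, in which either the plan broadcasts in $(g,g']$ or $A$ occurs. These intervals are disjoint, as are the intervals $[g,g')$ that define $\Gamma$. Summing~\eqref{eq:cycle} over all possible logs, weighted by their probabilities, gives $L'\le L+e^{-K}L'+2\Theta$.
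\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:large}]
Set $K=\ln\alpha$, $\lambda=(\alpha-1-4K)/2>0$ and $\kappa=\alpha/(2\lambda)$. Fix a plan for all items, with cost $L$ and occupancy vector $\mathbf r$. For any $\boldsymbol\theta\in(0,\infty)^M$, run the deadline policy on each item with rents $c_m=\lambda\theta_m/n$. By Lemma~\ref{lem:cycle}, the total cost $L'$ and occupancies $\mathbf r'$ satisfy
\begin{equation}\label{eq:price}
L'+\boldsymbol\theta\cdot\mathbf r'
\le\Big(1+\frac{2K}\lambda\Big)L'
\le\frac{1+2K/\lambda}{1-1/\alpha}\,(L+2\lambda\,\boldsymbol\theta\cdot\mathbf r)
=\kappa L+\alpha\,\boldsymbol\theta\cdot\mathbf r.
\end{equation}
A slotted system has finitely many deterministic policies. The points $(L',\mathbf r')$ obtained in this way therefore have a compact convex hull, and the seed can realize any point of it.

Suppose that no point of the hull is coordinatewise at most $(\kappa L,\alpha\mathbf r)$. By strict separation, some nonnegative linear functional is strictly larger on the whole hull than at $(\kappa L,\alpha\mathbf r)$. A small perturbation makes all its coefficients positive, and we may scale it to $(1,\boldsymbol\theta)$. This contradicts~\eqref{eq:price}. Lemma~\ref{lem:slot} now gives $\PoD(\alpha)\le\kappa$.
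\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:large}]
Take one item, $T=1$, $q=1/(2\alpha)$ and a small $\eta>0$. User~1 requests the item at times $\eta$ and $1$. User~2 requests it at time $1-\eta$ with probability $1-q$, and privately knows from time $0$ whether it will.

A centralized policy loads the item into cache~1 at the last request before time $1$, and leaves cache~2 empty. It costs $2-q$ and is feasible for $\bb=(q+\eta,\eta)$.

A decentralized policy has no broadcast in $(\eta,1-\eta)$. With capacities $\alpha\bb$, cache $m$ therefore stores the item just before time $1-\eta$ with probability $h_m\le\alpha b_m/(1-2\eta)$. For cache~1, this event is independent of user~2. The cost is thus at least
\[
1+(1-q-h_2)+q(1-h_1).
\]
Letting $\eta\to0$ gives $\PoD_2(\alpha)\ge(2-\alpha q^2)/(2-q)\ge1+1/(8\alpha)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
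\label{app:hard}
Step~1 of Appendix~\ref{app:slot} preserves real-time capacities, and Step~2 needs one additional unit of capacity. It therefore suffices to prove the slotted statements without that unit.

Let a plan of cost $L$ satisfy $\sum_iX_{m,i}(t)\le b_m$. Applying Theorem~\ref{thm:dom} to each item gives fractional schedules of total cost at most $kL/\gamma_k$ with
\begin{equation}\label{eq:pointwise}
\sum_iy_{m,i}(t)\le\mu_m:=b_m/\gamma_k\qquad\text{for all $m$, $t$ and all histories}.
\end{equation}

\textbf{Part (1).}
Let $\eta=1-1/(\alpha\gamma_k)$ and $\psi(y)=(y-1+\eta)^+/\eta$. The function $\psi$ is nondecreasing and $(1/\eta)$-Lipschitz, and it fixes $0$ and $1$. Applying it to~\eqref{eq:frac} shows that $(z/\eta,\psi(y),u/\eta)$ is a fractional schedule. The total cost is now at most
\[
\frac{kL}{\gamma_k\eta}=\frac{k\alpha L}{\alpha\gamma_k-1}.
\]
After rounding by Lemma~\ref{lem:round}, item $i$ is reserved only if $y_{m,i}(t)>1/(\alpha\gamma_k)$. By~\eqref{eq:pointwise}, there are at most $\alpha b_m$ such items. Lemma~\ref{lem:lazy} completes the proof.

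\textbf{Part (2).}
Round the original fractional schedules as in Appendix~\ref{app:round}, with independent shifts $\xi_i$ for different items. Say that cache $m$ \emph{overflows} in slot $t$ if $\sum_iY_{m,i}(t)>C_m$. Cancel every maximal run of ones of $Y_{m,i}$ that begins in an overflow slot. This rule is causal and local.

No surviving reservation begins in an overflow slot. By induction on $t$, at most $C_m$ reservations survive in every slot. To restore~\eqref{eq:sched}, add a private fetch whenever $R_{m,i}(t)=1$ and slot $t-1$ belongs to a cancelled run.

Fix such a potential fetch, and condition on $\G_n$ and $\xi_i$. This determines the request and the first slot $s$ of the run containing $t-1$. The run is cancelled only if $Z=\sum_{j\ne i}Y_{m,j}(s)\ge C_m$. Under this conditioning, $Z$ is a sum of independent Bernoulli variables with mean at most $\mu_m\le C_m$. Markov's inequality for $(C_m/\mu_m)^Z$ gives
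\[
\P[Z\ge C_m]\le e^{C_m-\mu_m}\Big(\frac{\mu_m}{C_m}\Big)^{C_m}
\le\exp\Big(-\frac{(C_m-\mu_m)^2}{2C_m}\Big).
\]
Summing over requests bounds the expected number of added fetches by the additive term in the theorem. Lemma~\ref{lem:lazy} again completes the proof.\hfill$\square$

\end{document}
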